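\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}

\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\tr{{\rm tr}}
\def\Id{{\rm Id}}
\def\KL{{\rm KL}}
\def\hatt{\widehat}
\def\arr{\rightarrow}
\def\eps{\varepsilon}
\def\one{{\bf 1}}
\def\FF{{\cal F}}
\def\GG{{\cal G}}
\def\JJ{{\cal J}}
\def\LL{{\cal L}}
\def\cA{{\cal A}}
\def\cS{{\cal S}}
\def\tS{\widetilde S}

\titleformat{\section}{\normalfont\large\sc\centering}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\large\bfseries}{\thesubsection}{1em}{}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Optimal Density Estimators Inside \\[0.2em]
Every Distribution-Free Confidence Region}\\[1em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}
\small {\sc Abstract.}
We determine how accurate a density estimator can be if its distribution
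function must lie, with probability tending to 1, in every
distribution-free confidence region whose level tends to 1. The
requirement is imposed uniformly over the densities on $[0,1]$ that have a
fixed positive lower bound and belong to a Sobolev ball of integer order
$s\ge2$. Among all estimators, randomised ones included, the best squared
Hellinger error is then of order $n^{-1+1/(2s)}$. For $s=2$ this is
$n^{-3/4}$, the order associated with the bandwidth $n^{-1/4}$ advocated
by Hjort and Walker. Under a quantitative form of the requirement we find
the exact constant at each interior density of the class, and one
randomised histogram that attains it at all these densities.
\end{quote}

\section{Introduction}

A density estimate is usually judged by its distance from the true
density. It can also be judged by whether the observed sample could
plausibly have come from it. Hjort and Walker (2001) showed that the two
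standards may disagree. With a nonnegative kernel and a bandwidth of the
optimal order $n^{-1/5}$, the cumulative distribution function (cdf) of the
kernel estimator leaves the usual confidence bands around the empirical
cdf. They argued that error should be minimised only among estimators
that stay inside the bands, and that bandwidths of order $n^{-1/4}$ are then
the optimal ones. This raises the squared error from $n^{-4/5}$ to
$n^{-3/4}$. Davies (1995) takes a related view, and Mildenberger (2011)
reviews the bandwidth rules based on it.

If only the Kolmogorov--Smirnov band is considered, the loss can be
avoided. Bickel and Ritov (2003) and Gin\'e and Nickl (2009) construct
rate optimal density estimators whose cdf is within $o_P(n^{-1/2})$ of the
empirical one. But nothing in the principle singles out this band. In this
paper we apply it to all distribution-free confidence regions, and solve
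the resulting problem over all estimators, for densities on $[0,1]$ that
are bounded away from zero and lie in a Sobolev ball of integer order
$s\ge2$. The rate $n^{-3/4}$ returns when $s=2$, and no estimator can improve on
it. The lower bound holds at each interior density, not only in the worst
case. Once the permitted loss of coverage is fixed, a single randomised
estimator is asymptotically best at all these densities, constant included.

The closest earlier results concern bias. Bickel and Ritov (2003) also
show that a rate optimal estimator cannot estimate the integrals of all
bounded functions uniformly at rate $n^{-1/2}$. In the Gaussian white noise
model, Derumigny and Schmidt-Hieber (2023) bound the worst-case
integrated variance from below in terms of the worst-case integrated
bias, and a bias of order $n^{-1/2}$ leads there to the same exponent as
ours. We make no assumption on the bias, or on any moment, of the
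estimator. The weights in our solution have the form found by Pinsker
(1980), and our lower bound uses random signs as in the theory of minimax
testing (Ingster and Suslina, 2003). Our estimator is a nonparametric
relative of the random substitution of Durbin (1961), in which a
sufficient statistic is replaced by a simulated one.

Let $X_1,\ldots,X_n$ be independent with density $f$ on $[0,1]$ and cdf
$F$. Write $\|\cdot\|$ for the $L_2[0,1]$ norm. Fix an integer $s\ge2$ and
numbers $L>0$ and $0<\gamma<1$. Let $\FF$ be the class of densities with
$f^{(s-1)}$ absolutely continuous and
$$\|f^{(s)}\|\le L,\qquad \min f\ge\gamma .$$
Call $f$ {\it interior} if both inequalities are strict. Note that
$f,\ldots,f^{(s-1)}$ are uniformly bounded and equicontinuous over $\FF$.

The vector $U=(F(X_{(1)}),\ldots,F(X_{(n)}))$ has the law $\lambda_n$ of
the uniform order statistics. Each Borel set $\cA\subset[0,1]^n$ therefore
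gives a {\it distribution-free confidence region}
\begin{equation}
{\rm CI}_n=\{G\colon (G(X_{(1)}),\ldots,G(X_{(n)}))\notin\cA\}
\label{CI}
\end{equation}
for the cdf, of level $1-\lambda_n(\cA)$. Examples are the
Kolmogorov--Smirnov band, its weighted versions, and the regions obtained
by inverting the Anderson--Darling test, Neyman's smooth tests or tests
based on spacings.

An estimator $\hatt f=\hatt f_n$ is any probability density on $[0,1]$
computed from the data and, possibly, from independent random numbers. Its cdf
$\hatt F$ falls outside (\ref{CI}) precisely when
$V=(\hatt F(X_{(1)}),\ldots,\hatt F(X_{(n)}))$ belongs to $\cA$. Put
$$\beta_n(\alpha)=\sup_{f\in\FF}\ \sup_{\lambda_n(\cA)\le\alpha}P_f\{V\in\cA\},
\qquad \beta(\alpha)=\limsup_{n\arr\infty}\beta_n(\alpha).$$
We call the estimator {\it compatible} if $\beta(\alpha)\arr0$ as
$\alpha\arr0$. Equivalently, $P_f\{\hatt F\in{\rm CI}_n\}\arr1$ uniformly
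over $\FF$ for every sequence of regions (\ref{CI}) with levels tending
to 1. To speak of constants we need a quantitative version. For $\tau>0$
the estimator is {\it $\tau$-compatible} if
\begin{equation}
\beta(\alpha)\le\Phi(\Phi^{-1}(\alpha)+\tau)\quad\hbox{for }0<\alpha<1,
\label{tau}
\end{equation}
with $\Phi$ the standard normal cdf. Thus $V$ is no easier to tell from $U$
than $N(\tau,1)$ is from $N(0,1)$, a scale also used by Dong, Roth and Su
(2022). With $\tau=0.1$, for example, each 95\% region contains $\hatt F$
with limiting probability at least $0.938$.

Section 2 states the result and proves the lower bounds, and Section 3
constructs the optimal estimator.

\section{The result}

Write $H^2(g,f)=\int(\sqrt g-\sqrt f)^2$, and define
$r_n=n^{-1+1/(2s)}$, $c_f=\int_0^1f^{-1/(2s)}$ and
\begin{equation}
R_\tau(f)=\frac{s\,c_f}{2\pi(s+1)}
\Bigl(\frac{L^2-\|f^{(s)}\|^2}{\tau^2}\Bigr)^{1/(2s)} .
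\label{R}
\end{equation}

\smallskip\noindent
{\it Theorem.} Let $\FF$ be as above, with $s\ge2$ an integer, and let $\tau>0$.
\begin{enumerate}
\item[(a)] For every compatible estimator and every interior $f$,
$$\lim_{c\arr0}\ \limsup_{n\arr\infty}P_f\{H^2(\hatt f,f)\le c\,r_n\}=0 .$$
\item[(b)] For every $\tau$-compatible estimator, every interior $f$ and
every $c<R_\tau(f)$,
$$P_f\{H^2(\hatt f,f)\le c\,r_n\}\arr0 .$$
\item[(c)] There is a $\tau$-compatible randomised histogram, depending
only on $s,L,\gamma$ and $\tau$, such that
$H^2(\hatt f,f)/r_n\arr R_\tau(f)$ in probability at every interior $f$.
Both $H^2(\hatt f,f)$ and $\|\hatt f-f\|^2$ are $O_P(r_n)$ uniformly
over $\FF$.
\end{enumerate}

Since $\|\hatt f-f\|^2\ge\gamma H^2(\hatt f,f)$, the rate $r_n$ is optimal
for integrated squared error too. For $s=2$ the least attainable squared
Hellinger error under (\ref{tau}) is asymptotically
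$$\frac1{3\pi}\Bigl(\frac{L^2-\|f''\|^2}{\tau^2}\Bigr)^{1/4}
\int_0^1f^{-1/4}\;n^{-3/4}.$$

\smallskip\noindent
Proof of (a) and (b). We perturb $f$ in a random direction which the data
cannot reveal, and use a confidence region aimed at that direction.

Fix an interior $f$ and numbers $\tau>0$, $0<\eta<1$ and $\Lambda>0$ with
$\Lambda^2<L^2-\|f^{(s)}\|^2$. Constants $C$ may depend on these. Let
$K(x)=c_f^{-1}\int_0^xf^{-1/(2s)}$, and define $\varphi_1,\varphi_2,\ldots$
on $[0,1]$ by
$$\varphi_j(F(x))=\{2K'(x)/f(x)\}^{1/2}\cos(\pi jK(x)).$$
These functions are orthonormal, with $|\varphi_j|\le C$ and
$|\varphi_j'|\le Cj$. Put
$$d=\frac{c_f}{\pi}\Bigl(\frac{\sqrt n\,\Lambda}{\tau}\Bigr)^{1/s},
\qquad \JJ=\{j\colon\eta d<j\le d\},$$
so that $d=O(n^{1/4})$. All sums over $j$ in this section run over $\JJ$.
The means $\bar\varphi_j=\int\varphi_j$ satisfy $\sum\bar\varphi_j^2\arr0$,
by Bessel's inequality. Define
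$$w_j=(j/d)^s,\qquad w_+=\sum w_j,\qquad t_j=(w_j/w_+)^{1/2},
\qquad\sigma_j=\tau(w_jw_+)^{-1/2}.$$
Then $\sum t_j^2=1$ and $t_j\sigma_j=\tau/w_+$. Both $t_j^2$ and
$\sigma_j^2$ are $O(1/d)$, so $\sigma^2=\sum\sigma_j^2$ is bounded. For
$\theta\in\{-1,1\}^{\JJ}$ let
$$f_\theta=f\Bigl\{1+n^{-1/2}\sum\theta_j\sigma_j
(\varphi_j\circ F-\bar\varphi_j)\Bigr\}.$$

First we check that all $f_\theta$ lie in $\FF$ for large $n$. They
integrate to 1 and are uniformly within $O((d/n)^{1/2})$ of $f$.
Differentiate $f_\theta-f$ a total of $s$ times. Since
$(K')^s\sqrt f=c_f^{-s}$, the term carrying the factor $j^s$ is
$$h_\theta=n^{-1/2}\sum\theta_j\sigma_j(\pi j/c_f)^s\,
(2K')^{1/2}\cos^{(s)}(\pi jK).$$
Every other term is a fixed $L_2$ function multiplied by a function
bounded by $Cn^{-1/2}d^{s-1/2}=O(d^{-1/2})$. The functions
$(2K')^{1/2}\cos^{(s)}(\pi jK)$ are orthonormal. Hence
$\|h_\theta\|^2=(\Lambda/\tau)^2\sum\sigma_j^2w_j^2=\Lambda^2$, and
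$\int h_\theta f^{(s)}\arr0$ uniformly in $\theta$, by Bessel's
inequality again. So
$\|f_\theta^{(s)}\|^2\arr\|f^{(s)}\|^2+\Lambda^2<L^2$ uniformly in $\theta$.

From now on probabilities are computed under $f$. Let
$S_j=n^{-1/2}\sum_{i=1}^n\{\varphi_j(U_i)-\bar\varphi_j\}$. Since
$f_\theta/f\arr1$ uniformly, the usual second order expansion shows that the
likelihood ratio $\LL_\theta=\prod_if_\theta(X_i)/f(X_i)$ satisfies,
uniformly in $\theta$,
\begin{equation}
\log\LL_\theta=\sum\theta_j\sigma_jS_j-\tfrac12\sigma^2+o_P(1),
\qquad \E\LL_\theta^2\le(1+\sigma^2/n)^n\le C .
\label{LAN}
\end{equation}

Next we need a version of $S_j$ that is controlled by the Hellinger
distance, however irregular $\hatt f$ may be. An ordered vector
$v\in[0,1]^n$ has $N=n+1$ spacings. Divide them into
$m=\lfloor n^{2/5}\rfloor$ consecutive groups, with sizes $n_a$ differing
by at most one, and let $v[a]$ be the sum of the spacings in group $a$.
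Divide $[0,1]$ into consecutive intervals of lengths $n_a/N$. Let $y_v$
be the step function equal to $2\sqrt N\{1-(Nv[a]/n_a)^{1/2}\}$ on the
$a$th interval, and put $\tS_j(v)=\int\varphi_jy_v$. The numbers $V[a]$
and $U[a]$ are the probabilities that $\hatt f$ and $f$ give to the sets
of one and the same partition. By Bessel's inequality, and since grouping
decreases the Hellinger distance,
\begin{equation}
\sum\{\tS_j(V)-\tS_j(U)\}^2\le\|y_V-y_U\|^2
=4N\sum_a\bigl(V[a]^{1/2}-U[a]^{1/2}\bigr)^2\le4NH^2(\hatt f,f).
\label{Bessel}
\end{equation}

In Lemmas 1 and 2 we use a pair $(T,I)$, where $T$ is uniform on $[0,1]$
and, given $T$, $I-1$ is binomial $(k-1,T)$. Thus
$b_i(t)=P\{I=i\mid T=t\}$ is the probability that $t$ lies in the $i$th
of the $k$ spacings made by $k-1$ uniform points. The index $I$ is uniform
on $\{1,\ldots,k\}$, and $\E(T-I/k)^2\le C/k$.

\medskip\noindent
{\it Lemma 1.} $\E\bigl[\sum c_j\{\tS_j(U)-S_j\}\bigr]^2\arr0$, uniformly
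over coefficients with $\sum c_j^2=1$.

\smallskip\noindent
Proof. The function $\varphi=\sum c_j\varphi_j$ has $\|\varphi\|=1$ and
$|\varphi'|\le Cd^{3/2}$. Let $z$ be the step function with values
$\sqrt N(1-NU[a]/n_a)$. We have
$0\le2(1-\sqrt x)-(1-x)\le(1-x)^2$, and the beta variable $U[a]$ has
$\E(1-NU[a]/n_a)^4\le C/n_a^2$. So $\E\|y_U-z\|^2\le Cm^2/n\arr0$, and we
may replace $y_U$ by $z$.

Let $D_i$ be the spacings of $U$, and let $g_i$ be the average of $\varphi$
over the interval of the group containing $i$. With
$\varphi^0=\varphi-\int\varphi$, put
$$W_1=\sum_{i=1}^n\varphi^0(U_i)=\sqrt n\sum c_jS_j,\qquad
W_2=\sum_{i=1}^Ng_i(1-ND_i)=\sqrt N\int\varphi z .$$
Take $k=N$ in the pair $(T,I)$. Then $\Var\,W_1=n\Var\,\varphi(T)$ and
$\Var\,W_2=N^2\Var(g_I)/(N+1)$. Now $D_i$ is the length of the set of $t$
having exactly $i-1$ points below them. Conditioning on this count gives
$$\E D_iW_1=\int_0^1b_i(t)\Bigl(\frac{i-1}t-\frac{n-i+1}{1-t}\Bigr)
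\Bigl(\int_0^t\varphi^0\Bigr)dt
=\int_0^1b_i'(t)\Bigl(\int_0^t\varphi^0\Bigr)dt=-\int b_i\varphi^0 .$$
Hence $\Cov(W_1,W_2)=N\Cov(\varphi(T),g_I)$. Both means are zero, so
$$N^{-1}\E(W_1-W_2)^2\le\E\{\varphi(T)-g_I\}^2\le Cd^3(n^{-1}+m^{-2})\arr0 .
\eqno\square$$

We return to the theorem. The $S_j$ have bounded fourth moments,
$\E S_j^2=1-\bar\varphi_j^2$, and
$\Cov(S_j^2,S_l^2)=2\bar\varphi_j^2\bar\varphi_l^2+O(1/n)$ for $j\ne l$.
So for any nonrandom weights $u_j=O(1/d)$,
\begin{equation}
\sum u_j(S_j^2-1)=o_P(1),\qquad\max_jS_j^2=o_P(d).
\label{LLN}
\end{equation}
Lemma 1 gives $\sum\{\tS_j(U)-S_j\}^2=o_P(d)$, so (\ref{LLN}) also holds
with $\tS_j(U)$ in place of $S_j$.

Consider the statistics and sets
$$Z_\theta(v)=\sum\theta_jt_j\tS_j(v),\qquad
\cA_\theta=\{v\colon Z_\theta(v)>x\},$$
where $x>0$. By Lemma 1 and Lindeberg's theorem,
$\lambda_n(\cA_\theta)\arr\Phi(-x)$ uniformly in $\theta$. Now let the
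$\theta_j$ be independent fair signs, independent of everything else.
Averaging $P_{f_\theta}\{V\in\cA_\theta\}$ over $\theta$ gives
\begin{equation}
\limsup_n\E\bigl[\LL_\theta\one\{Z_\theta(V)>x\}\bigr]\le\beta(\alpha)
\quad\hbox{for every }\alpha>\Phi(-x).
\label{power}
\end{equation}

Let $W$ stand for $U$ or $V$, and suppose that (\ref{LLN}) holds for
$\tS_j(W)$. Condition on everything except $\theta$. By Lindeberg's
theorem, applied along subsequences, the pair
$(Z_\theta(W),\sum\theta_j\sigma_jS_j)$ is asymptotically centred
binormal, with variances $1$ and $\sigma^2$ and covariance
$$\mu(W)=(\tau/w_+)\sum\tS_j(W)S_j .$$
Exponential tilting by the second coordinate of such a pair adds the
covariance to the mean of the first. So by (\ref{LAN}), which also
provides uniform integrability, the conditional expectation satisfies
\begin{equation}
\E_\theta\bigl[\LL_\theta\one\{Z_\theta(W)>x\}\bigr]-\Phi(\mu(W)-x)\arr0
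\quad\hbox{in }L_1 .
\label{tilt}
\end{equation}

To prove (a), take $\eta=\frac12$ and $\tau=x+1$. Since $w_+\le|\JJ|$ we
have $\mu(U)\ge x+1-o_P(1)$. By (\ref{tilt}),
$\E_\theta[\LL_\theta\one\{Z_\theta(U)>x+1\}]\ge\frac12-o_P(1)$. On the
event $\Omega_n=\{H^2(\hatt f,f)\le c\,r_n\}$, inequality (\ref{Bessel}) gives
$$\E_\theta\{Z_\theta(V)-Z_\theta(U)\}^2\le4Nc\,r_n\max_jt_j^2\le Cc .$$
The inequalities of Chebyshev and Cauchy--Schwarz then give
$$\E\bigl[\LL_\theta\one_{\Omega_n}\one\{|Z_\theta(V)-Z_\theta(U)|>1\}\bigr]
\le C\sqrt c ,$$
with $C$ independent of $c$. From (\ref{power}) we conclude that
\begin{equation}
\tfrac12\limsup_nP(\Omega_n)\le\beta(2\Phi(-x))+C\sqrt c .
\label{parta}
\end{equation}
Letting $c\arr0$ and then $x\arr\infty$ proves (a).

To prove (b), take $\tau$ as in (\ref{tau}). The estimator is compatible,
so sets with $\lambda_n$-probability tending to 0 contain $V$ with
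probability tending to 0. Hence (\ref{LLN}) holds for $\tS_j(V)$, and
(\ref{tau}), (\ref{power}) and (\ref{tilt}) give
$\limsup_n\E\,\Phi(\mu(V)-x)\le\Phi(\tau-x)$. For $\tau'>\tau$ it follows that
$$\limsup_nP\{\mu(V)>\tau'\}\le\Phi(\tau-x)/\Phi(\tau'-x),$$
and the right side tends to 0 as $x\arr\infty$. Thus
$\sum\tS_j(V)S_j\le w_++o_P(d)$. By the Cauchy--Schwarz inequality the same
bound holds for $\sum\tS_j(V)\tS_j(U)$. Expanding the squares in
(\ref{Bessel}) now yields
$$4NH^2(\hatt f,f)\ge2|\JJ|-2w_+-o_P(d)
=2d\int_\eta^1(1-t^s)\,dt-o_P(d).$$
Let $\eta\arr0$ and $\Lambda^2\arr L^2-\|f^{(s)}\|^2$ to obtain (b).
\hfill$\square$

\section{An Optimal Estimator and Further Results}

\subsection{The construction.}

We now prove (c). The estimator removes the slowly varying part of the
logarithms of the spacings, which carries the information about $f$, and
replaces it by fresh noise of the same size. It involves a number
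$\delta>0$, with $1/\delta$ an integer, which is kept fixed until the end of
Section 3.4. Constants may depend on $\delta$, and all bounds and limits as
$n\arr\infty$ are uniform over $\FF$.

Put $X_{(0)}=0$, $X_{(N)}=1$, $J=\lceil\delta n^{1/(2s)}\rceil$ and
$q=\lfloor n^{1/3}\rfloor$. Since $s\ge2$,
\begin{equation}
J\arr\infty,\qquad J/q\arr0,\qquad q^2/n\arr0 .
\label{sizes}
\end{equation}
Divide the $N$ spacings of the sample into $J$ consecutive {\it blocks},
with sizes $k_j$ differing by at most one. Divide each block into
consecutive {\it cells}, with sizes $q_a$ between $q$ and $2q$. Let
$0=x_0<\cdots<x_J=1$ be the end points of the blocks, and let $\GG$ be the
$\sigma$-field they generate. Let $\bar f$ be the histogram with height
$\bar f_j=k_j/\{N(x_j-x_{j-1})\}$ on block $j$. Fix an orthonormal basis
$\chi_1,\chi_2,\ldots$ of $L_2[0,1]$ consisting of smooth functions with
compact support in $(0,1)$, and define
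$$\hatt\Lambda^2=\delta+\Bigl\{L^2-\sum_{i\le1/\delta}
\Bigl(\int\chi_i^{(s)}\bar f\Bigr)^2\Bigr\}_+,
\qquad
\rho_j=\frac{\tau J^s\bar f_j^{\,s+1/2}}{\sqrt n\,\hatt\Lambda}.$$

Each block has its own filter; we drop the index $j$ while describing it.
Identify a vector indexed by the cells of the block with a step function
on consecutive subintervals of $[0,1]$ of lengths $q_a/k$. Then
$k\|v\|^2=\sum_aq_av_a^2$. Let $\cS$ be the space of these step functions
and $\Pi$ the orthogonal projection of $L_2[0,1]$ onto it. Let $\cS_1$ be
the image under $\Pi$ of the polynomials of degree at most $s$. Let $\cS_0$
be its orthogonal complement in $\cS$, with projection $\Pi_0$.

Let $M$ be the operator sending $h$ to the periodic function with mean zero
whose $s$th derivative is $h-\int h$. Its nonzero singular values are
$(2\pi l)^{-s}$ for $l\ge1$, each taken twice. Let $\nu_i^2$ be the
eigenvalues of $\Pi_0MM^*\Pi_0$ on $\cS_0$. Define the symmetric operator
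$A$ on $\cS$ to be zero on $\cS_1$ and to multiply the $i$th eigenvector by
$\min(1,\rho/\nu_i)$. Put $B=(\Id-A^2)^{1/2}$.

Let $\psi$ be the digamma function, and draw independent
$\Gamma_a'\sim{\rm Gamma}(q_a)$. In each block put
$$Y_a=\log(\hbox{length of cell }a)-\psi(q_a),\qquad
\eps_a'=\log\Gamma_a'-\psi(q_a),\qquad Y^*=AY+B\eps' .$$
Draw also, independently,
$(p_1',\ldots,p_J')\sim{\rm Dirichlet}(k_1,\ldots,k_J)$. The estimator
$\hatt f$ is constant on each cell, and gives cell $a$ of block $j$ the
probability
\begin{equation}
p_j'\,\frac{\exp\{Y_a^*+\psi(q_a)\}}{\sum_b\exp\{Y_b^*+\psi(q_b)\}},
\label{est}
\end{equation}
where the sum is over the cells of that block.

\subsection{Two properties of the filters.}

The block probabilities $p_j=F(x_j)-F(x_{j-1})$ have the same Dirichlet
law as the $p_j'$. So $\max_j|Jp_j-1|=o_P(1)$ and $\sup|\bar f-f|=o_P(1)$.
Let $g$ be the projection of $f^{(s)}$ on the span of
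$\chi_1,\ldots,\chi_{1/\delta}$. Integration by parts gives
\begin{equation}
\hatt\Lambda^2=\Lambda_\delta^2+o_P(1),\quad\hbox{where}\quad
\Lambda_\delta^2=\delta+L^2-\|g\|^2\ge\delta+\|f^{(s)}-g\|^2 .
\label{Lam}
\end{equation}
In particular, with probability tending to 1, all $\rho_j$ lie between two
positive constants.

The first property limits the amount of fresh noise. The $\nu_i$, in
decreasing order, are at most the singular values of $M$. Therefore
$$\tr(\Id-A_j)\le s+1+2\sum_{l\ge1}\{1-\rho_j(2\pi l)^s\}_+
\le s+1+\frac{s}{\pi(s+1)}\,\rho_j^{-1/s}.$$
Also $J^{-1}\sum_j\bar f_j^{-1-1/(2s)}=c_f+o_P(1)$. Let $R^\delta(f)$ be
(\ref{R}) with $\Lambda_\delta^2$ in place of $L^2-\|f^{(s)}\|^2$. Summing
over the blocks, we get
\begin{equation}
\sum_j\tr(\Id-A_j)\le\{2R^\delta(f)+(s+1)\delta+o_P(1)\}\,nr_n .
\label{trace}
\end{equation}

The second property limits the signal that passes through the filters. Let
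$$\ell=-\log f\circ F^{-1},\qquad\ell_j(t)=\ell(F(x_{j-1})+p_jt),
\qquad v_j=A_j\Pi\ell_j .$$
Note that $|\ell_j'|\le Cp_j$. We claim that
\begin{equation}
P\Bigl\{\sum_jk_j\|v_j\|^2\le\tau^2\Bigr\}\arr1 .
\label{signal}
\end{equation}
The function $\ell_j-M\ell_j^{(s)}$ is a polynomial of degree at most $s$,
so $v_j=A_j\Pi_0M\ell_j^{(s)}$. The operator $A_j\Pi_0M$ annihilates
constants, and has norm at most $\rho_j$ by construction. Hence
$$k_j\|v_j\|^2\le k_j\rho_j^2p_j^{2s-1}
\inf_c\int_{x_{j-1}}^{x_j}(\ell^{(s)}\circ F-c)^2f .$$
The factor before the infimum is
$\{1+o_P(1)\}\tau^2\bar f_j^{\,2s+1}/\hatt\Lambda^2$, uniformly in $j$. By
the chain rule, $\ell^{(s)}\circ F$ is $-f^{(s)}/f^{s+1}$ plus a polynomial
in $1/f,f',\ldots,f^{(s-1)}$. It is therefore $-(f^{(s)}-g)/f^{s+1}$ plus a
function that is equicontinuous over $\FF$. Take $c$ to be the value of the
latter function at $x_j$, and sum over $j$. Minkowski's inequality gives
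$$\sum_jk_j\|v_j\|^2\le
\tau^2\{\|f^{(s)}-g\|^2+o_P(1)\}/\hatt\Lambda^2 ,$$
and (\ref{signal}) follows from (\ref{Lam}).

\subsection{Inclusion in the confidence regions.}

We must control the whole $n$-dimensional law of $V$. This is done with two
bounds on the Kullback--Leibler divergence $\KL$. The first compares the
spacings in a block with independent exponentials.

\medskip\noindent
{\it Lemma 2.} Let $h$ be continuous on $[0,1]$. Let $Q_1$ be the law of
the $k$ spacings of $k-1$ independent points on $[0,1]$ whose quantile
function is $\int_0^te^h/\int_0^1e^h$. Let $Q_2$ be the law of
$(e^{c_i}E_i/\sum_le^{c_l}E_l)_{i\le k}$, with $E_i$ independent standard
exponentials and $c_i$ any constants. Then, with $W=h(T)-c_I$,
$$\KL(Q_1,Q_2)\le k\log\E\exp(W-\E W).$$

\noindent
Proof. We may assume $\int e^h=1$, so that $\int h\le0$. Let
$T_1,\ldots,T_{k-1}$ be the uniform variables that generate the points, and
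let $y_1,\ldots,y_k$ be the spacings. Relative to the uniform law on the
simplex, $Q_1$ has density $\exp\{-\sum_lh(T_l)\}$ and $Q_2$ has density
$\prod_ie^{-c_i}/(\sum_ie^{-c_i}y_i)^k$. So
$$\KL(Q_1,Q_2)=-(k-1)\int h+\sum_ic_i+k\,\E\log\sum_ie^{-c_i}y_i .$$
Here $\E y_i=\int e^hb_i$, so that $\sum_ie^{-c_i}\E y_i=\E e^W$. By
Jensen's inequality the divergence is at most
$\int h-k\,\E W+k\log\E e^W$. \hfill$\square$

\medskip
The second bound says that the filter almost preserves the law of the
noise. It would do so exactly if the noise were normal.

\medskip\noindent
{\it Lemma 3.} In one block, with $A$ and $B$ regarded as fixed, let $\eps$
be an independent copy of $\eps'$. For large $q$, the divergence of the law
of $A\eps+B\eps'$ from that of $\eps$ is at most $C\,\tr(\Id-A)/q$, where
$C$ is absolute.

\smallskip\noindent
Proof. Collect the variables $\sqrt{q_a}\,\eps_a$ and $\sqrt{q_a}\,\eps_a'$
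in one vector $\xi$, and let $a$ and $b$ now index its coordinates. They are
independent with mean zero, and have joint density
$$p(x)\propto\exp\sum_a\bigl[\sqrt{q_a}\,x_a-\exp\{\psi(q_a)+x_a/\sqrt{q_a}\}\bigr].$$
In these coordinates the map
$(\eps,\eps')\mapsto(A\eps+B\eps',-B\eps+A\eps')$ is an orthogonal matrix
$O$. It suffices to bound the divergence of $O\xi$ from $\xi$. With
$\kappa_a(t)=\log\E e^{t\xi_a}$, this divergence is
$$\E\log\frac{p(\xi)}{p(O\xi)}=\sum_aq_a(e^{\Delta_a}-1),\qquad
\Delta_a=\sum_b\kappa_b(O_{ab}/\sqrt{q_a})-\kappa_a(1/\sqrt{q_a}).$$
For $|t|\le q^{-1/2}$ we have
$\kappa_b''(t)=q_b\psi'(q_b+t\sqrt{q_b})=1+O(1/q)$. So
$\kappa_b(t)-t^2/2$ vanishes at zero and has derivative at most $C|t|/q$
in absolute value. The quadratic parts cancel in $\Delta_a$, because
$\sum_bO_{ab}^2=1$. What remains is
$$|\Delta_a|\le Cq^{-2}\Bigl(1-O_{aa}+\sum_{b\ne a}O_{ab}^2\Bigr)
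\le3Cq^{-2}(1-O_{aa}).$$
Finally, $\sum_a(1-O_{aa})=2\,\tr(\Id-A)$. \hfill$\square$

\medskip
Now condition on $\GG$. We may assume that $p_j\le2/J$ and
$\tr(\Id-A_j)\le C$ for all $j$, and that the inequality in (\ref{signal})
holds. The blocks are independent. The spacings in block $j$, divided by
their sum, have the law $Q_1$ of Lemma 2 with $h=\ell_j$. Take $c_i$ to be
the value of $\Pi\ell_j$ on the cell containing spacing $i$. Then
$|W|\le Cp_j(|T-I/k_j|+2q/k_j)$, which is bounded, so the divergence is at
most $Ck_j\E W^2$. The sum over the blocks is at most
\begin{equation}
C\sum_jp_j^2(1+q^2/k_j)\le C(1/J+q^2/n)\arr0 .
\label{small}
\end{equation}

By Pinsker's inequality we may therefore replace $Q_1$ by $Q_2$ in all
blocks, with an error $o(1)$ in total variation. Let $\omega$ list the
proportions in which the spacings divide their cells. Under $Q_2$ these are
independent flat Dirichlet vectors. Moreover $Y=\Pi\ell_j+\eps+{\rm const}$
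in block $j$, where $\eps$ is a copy of $\eps'$, independent of $\eps'$ and
$\omega$. Since $A_j$ annihilates constants, $Y^*=v_j+A_j\eps+B_j\eps'$. By
Lemma 3 and (\ref{sizes}) we may replace this by $Y^*=v_j+\eps$ in all
blocks, again with an error $o(1)$.

The spacings of $V$ are the numbers (\ref{est}) multiplied by the
proportions $\omega$. So $V$ is a fixed function of $(p',Y^*,\omega)$. If
all $v_j$ were zero, the aggregation property of the Dirichlet distribution
would give $V$ exactly the law $\lambda_n$. Hence, if
$\lambda_n(\cA)\le\alpha$, the event $V\in\cA$ is a test of level $\alpha$
for $Y^*=\eps$ against $Y^*=v+\eps$. Under the first hypothesis write
$\Gamma_a=\exp\{Y_a^*+\psi(q_a)\}\sim{\rm Gamma}(q_a)$. The log likelihood
ratio is
$$\sum_a(\Gamma_a-q_a)(1-e^{-v_a})-\sum_aq_a(v_a-1+e^{-v_a}),$$
with sums over all cells of all blocks. Here $\sum_aq_av_a^2\le\tau^2$, so
$\max_a|v_a|\le\tau/\sqrt q\arr0$. Along any sequence for which
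$\sum_aq_av_a^2\arr\tau_0^2$, the log likelihood ratio therefore tends to
$N(-\frac12\tau_0^2,\tau_0^2)$. By the Neyman--Pearson lemma and Le Cam's
third lemma, the power of the test is at most
$\Phi(\Phi^{-1}(\alpha)+\tau)+o(1)$. This proves (\ref{tau}).

\subsection{The error.}

We now work with the true law of the data. The $f$-probabilities of the
cells of block $j$ can be written as $p_j\pi_a$, where
$\pi_a=\Gamma_a/\sum_b\Gamma_b$ and the $\Gamma_a\sim{\rm Gamma}(q_a)$ are
independent of each other and of $\GG$. By Chernoff's bound,
$p_j\pi_a=\{1+o_P(1)\}q_a/N$ uniformly over all cells. Put
$\eps_a=\log\Gamma_a-\psi(q_a)$.

By the mean value theorem the length of cell $a$ is
$p_j\pi_a\exp\ell_j(t)$, for some $t$ between $\sum_{b<a}\pi_b$ and
$\sum_{b\le a}\pi_b$. These partial sums are uniform order statistics, and
their largest deviation from their means has mean square at most $C/k_j$.
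Hence in block $j$
$$Y=\eps+\Pi\ell_j+z_j+{\rm const},\qquad
\E(k_j\|z_j\|^2\mid\GG)\le Cp_j^2(1+q^2/k_j).$$
The difference $e_j=Y^*-\eps$ in that block is therefore
$$e_j=\{(A_j-\Id)\eps+B_j\eps'\}+(v_j+A_jz_j).$$
By (\ref{signal}) and (\ref{small}),
$\sum_jk_j\|v_j+A_jz_j\|^2=O_P(1)$. The coordinates $\xi_a$ of Lemma 3 have
variance $1+O(1/q)$ and bounded fourth moments, and
$(\Id-A)^2+B^2=2(\Id-A)$. So, given $\GG$, the variables
$k_j\|(A_j-\Id)\eps+B_j\eps'\|^2$ are independent, with means
$\{2+o(1)\}\tr(\Id-A_j)$ and variances at most $C\{\tr(\Id-A_j)\}^2$. It
follows that
\begin{equation}
\sum_jk_j\|e_j\|^2=2\sum_j\tr(\Id-A_j)+o_P(J).
\label{energy}
\end{equation}
In particular the coordinates $e_{ja}$ satisfy
$\max e_{ja}^2=O_P(J/q)=o_P(1)$.

Let $f^\circ$ be the histogram with the true cell probabilities, and let
$f^*$ be the density equal to $(p_j/p_j')\hatt f$ on block $j$. We pass from
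$f$ to $\hatt f$ through these two. First, $\sup|f^\circ-f|=O_P(q/n)$, so
$H^2(f^\circ,f)=o_P(r_n)$. Second, on cell $a$ of block $j$ we have
$f^*/f^\circ=\exp(e_{ja})/\sum_b\pi_b\exp(e_{jb})$. Taylor expansion, with
$\bar e_j=\sum_a\pi_ae_{ja}$, gives
$$H^2(f^*,f^\circ)=\frac{1+o_P(1)}4\sum_jp_j\sum_a\pi_a(e_{ja}-\bar e_j)^2
\le\frac{1+o_P(1)}{4N}\sum_jk_j\|e_j\|^2 .$$
Third, $H^2(\hatt f,f^*)=\sum_j\{(p_j')^{1/2}-p_j^{1/2}\}^2$, and its mean
is at most $4\sum_j\Var(p_j)/\E p_j\le4J/N$. Combining these bounds with
(\ref{trace}) and (\ref{energy}), we find
\begin{equation}
r_n^{-1/2}H(\hatt f,f)\le\{R^\delta(f)+\tfrac12(s+1)\delta\}^{1/2}
+\zeta_n+o_P(1),\qquad\E\zeta_n^2\le4\delta+o(1).
\label{upper}
\end{equation}
The same three steps show that $\sup|\hatt f-f|=o_P(1)$.

It remains to let $\delta\arr0$. For $\delta=1/i$, choose $N_i>N_{i-1}$ so
large that the following hold for all $n\ge N_i$ and all $f\in\FF$:
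\begin{itemize}
\item[(i)] $\beta_n(\alpha)\le\Phi(\Phi^{-1}(\alpha)+\tau)+1/i$ for
$\alpha=1/i,\ldots,(i-1)/i$;
\item[(ii)] $\E\zeta_n^2\le5/i$;
\item[(iii)] with probability at least $1-1/i$, neither $\sup|\hatt f-f|$ nor
the $o_P(1)$ term in (\ref{upper}) exceeds $1/i$.
\end{itemize}
Use $\delta=1/i$ when $N_i\le n<N_{i+1}$. The resulting estimator is
$\tau$-compatible, since $\beta_n$ is nondecreasing. The numbers
$R^\delta(f)$ are uniformly bounded, so $H^2(\hatt f,f)$ is $O_P(r_n)$
uniformly over $\FF$, and by (iii) so is $\|\hatt f-f\|^2$. For each $f$ we
have $\|g\|\arr\|f^{(s)}\|$ and hence $R^\delta(f)\arr R_\tau(f)$ as
$\delta\arr0$. Thus $H^2(\hatt f,f)/r_n\le R_\tau(f)+o_P(1)$. Together with
(b), this proves (c). \hfill$\square$

\subsection{Two variations on the requirement.}

One may ask for more, namely that every region contain $\hatt F$ with its
nominal probability in the limit. This means that the law of $V$ approaches
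$\lambda_n$ in total variation.

\medskip\noindent
{\it Corollary 1.} For any sequence $M_n\arr\infty$ there is a randomised
estimator for which, uniformly over $\FF$,
$$\sup_\cA|P_f\{V\in\cA\}-\lambda_n(\cA)|\arr0\quad\hbox{and}\quad
H^2(\hatt f,f)=o_P(M_nr_n).$$
Every estimator with the first property has $H^2(\hatt f,f)/r_n\arr\infty$
in probability at each interior $f$.

\smallskip\noindent
Proof. Since $\beta_n$ is monotone, (\ref{tau}) bounds the limiting total
variation distance by
$\sup_\alpha\{\Phi(\Phi^{-1}(\alpha)+\tau)-\alpha\}<\tau$. Apply (c) with
$\tau=1/i$, and let $i$ grow slowly with $n$, as above. The converse follows
from (b), which then applies for every $\tau>0$. \hfill$\square$

\medskip
One may also ask for less, by dropping the uniformity in $f$. For a
topologically typical density this gains nothing.

\medskip\noindent
{\it Corollary 2.} Suppose only that $P_f\{\hatt F\in{\rm CI}_n\}\arr1$ for
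each fixed $f\in\FF$ and each sequence of regions (\ref{CI}) with levels
tending to 1. Then the conclusion of (a) holds on a dense $G_\delta$ subset
of the interior densities, for the norm $\sup|f|+\|f^{(s)}\|$.

\smallskip\noindent
Proof. Let $\FF_{il}$ be the set of interior $f$ such that
$P_f\{V\in\cA\}\le1/i$ whenever $n\ge l$ and $\lambda_n(\cA)\le1/l$. For
fixed $i$ these sets are relatively closed and cover the interior
densities. By Baire's theorem the union ${\cal O}_i$ of their interiors is
dense. Let $f$ be in the interior of $\FF_{il}$. In the proof of (a) take
$2\Phi(-x)\le1/l$, and take $\Lambda$ so small that all $f_\theta$ lie in
$\FF_{il}$ for large $n$. Then (\ref{parta}) holds with $1/i$ in place of
$\beta(2\Phi(-x))$. The conclusion follows on $\bigcap_i{\cal O}_i$.
\hfill$\square$

\section{Discussion}

The conflict found by Hjort and Walker is not a peculiarity of nonnegative
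kernels. Once all distribution-free regions are to be respected, it affects
every estimator on the classes studied here, and for two derivatives the
order $n^{-3/4}$ of their proposal is the right one. We do not claim that their
kernel estimator is itself compatible, since some regions also exclude
distributions that fit the sample too well. The rate is not caused by such
regions, however. The proof of (a) uses only the one-sided statistics
$Z_\theta$, each of which looks for a definite pattern that the estimator has
failed to fit.

Under (\ref{tau}), density estimation has an efficiency theory resembling
that for regular estimators in parametric models. Without a constraint, an
estimator can beat the minimax risk at every fixed function; see Brown, Low
and Zhao (1997). Here there is a bound at each interior density, no
estimator beats it at any of them, and one estimator attains it at all of
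them. A further consequence is that compatibility excludes adaptation. An
estimator that is compatible over a ball of order 2 has error of order at
least $n^{-3/4}$ even when the true density is uniform. The quantity
$L^2-\|f^{(s)}\|^2$ in (\ref{R}) shows why. The cost comes from the roughness
that the class still permits near $f$, and that the data cannot rule out.

The results are asymptotic. The ratio of $r_n$ to the ordinary minimax rate
is $n^{1/\{2s(2s+1)\}}$, which is only $n^{1/20}$ when $s=2$. The optimal
estimator is randomised, it uses the parameters of the class, and its
sequence of values of $\delta$ has not been made explicit. We have not
treated $s<2$, where our choice of cell sizes need not work, nor densities
that approach zero.

\section*{References}

\begin{description}

\item {\sc Bickel, P.J. \& Ritov, Y.} (2003). Nonparametric estimators which
can be ``plugged-in''. {\it Annals of Statistics} {\bf 31}, 1033--1053.

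\item {\sc Brown, L.D., Low, M.G. \& Zhao, L.H.} (1997). Superefficiency in
nonparametric function estimation. {\it Annals of Statistics} {\bf 25},
2607--2625.

\item {\sc Davies, P.L.} (1995). Data features. {\it Statistica Neerlandica}
{\bf 49}, 185--245.

\item {\sc Derumigny, A. \& Schmidt-Hieber, J.} (2023). On lower bounds for
the bias-variance trade-off. {\it Annals of Statistics} {\bf 51},
1510--1533. arXiv:2006.00278.

\item {\sc Dong, J., Roth, A. \& Su, W.J.} (2022). Gaussian differential
privacy. {\it Journal of the Royal Statistical Society, Series B} {\bf 84},
3--37.

\item {\sc Durbin, J.} (1961). Some methods of constructing exact tests.
{\it Biometrika} {\bf 48}, 41--55.

\item {\sc Gin\'e, E. \& Nickl, R.} (2009). An exponential inequality for the
distribution function of the kernel density estimator, with applications to
adaptive estimation. {\it Probability Theory and Related Fields} {\bf 143},
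569--596.

\item {\sc Hjort, N.L. \& Walker, S.G.} (2001). A note on kernel density
estimators with optimal bandwidths. {\it Statistics and Probability Letters}
{\bf 54}, 153--159. arXiv:2604.14181.

\item {\sc Ingster, Yu.I. \& Suslina, I.A.} (2003). {\it Nonparametric
Goodness-of-Fit Testing Under Gaussian Models}, Springer, New York.

\item {\sc Mildenberger, T.} (2011). The discrepancy principle for choosing
bandwidths in kernel density estimation. arXiv:1104.2190.

\item {\sc Pinsker, M.S.} (1980). Optimal filtering of square-integrable
signals in Gaussian noise. {\it Problems of Information Transmission}
{\bf 16}, 120--133.

\end{description}

\end{document}
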